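# Choosing the Distance in Boundary Discontinuity Designs: Lipschitz Boundaries and the Removal of Kink Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local polynomial regression on Euclidean distance has a bias of the order of the bandwidth near a kink of the assignment boundary, whatever the polynomial degree. We ask whether another metric can remove this bias, and we characterize, in every dimension, the boundaries for which one can. First, for every Lipschitz boundary and every degree $p$, we construct a metric equivalent to the Euclidean one under which the unchanged estimator has uniform bias $O(h^{p+1})$ in smooth designs. It then converges at the location-based rate and admits robust bias-corrected confidence bands, kinks included. Second, with the uniform or triangular kernel, if any equivalent metric improves the bias to $O(h/\log^2(1/h))$, then the boundary is Lipschitz. Third, no norm removes the bias at a convex corner. We also give a known Lipschitz boundary on which no estimator using Euclidean distances can match the new rate.

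## 1 Introduction

In a boundary discontinuity design, unit $i$ has a score $X_i\in\mathbb R^d$ and is treated when the score falls in a known region $\mathcal A_1$. The target is the effect
$$\tau(x)=\mathbb E[Y_i(1)-Y_i(0)\mid X_i=x]$$
at each point $x$ of the boundary $\mathcal B$ of that region. A common method replaces $X_i$ by its distance to $x$ and runs a univariate regression discontinuity analysis (Reardon and Robinson, 2012; Keele and Titiunik, 2015).

Cattaneo, Titiunik and Yu (2025), henceforth CTY, develop the theory of this method. On a smooth boundary, a fit of degree $p$ with bandwidth $h$ has bias $O(h^{p+1})$. Near a right-angled kink the bias has order $h$ for every $p$, which defeats the usual bias correction. In the plane they also prove a minimax lower bound of $n^{-1/4}$ over rectifiable boundaries.

The framework of CTY allows any metric equivalent to the Euclidean one, but both negative results are proved for Euclidean distance. This paper treats the metric as something the researcher chooses, and asks for which boundaries a good choice exists.

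### 1.1 Contributions

Theorems 1 and 2 show that a good metric exists whenever $\mathcal B$ is locally a Lipschitz graph. This covers simple polygons, convex regions, and boundaries with a dense set of kinks. The metric depends only on the assignment rule and on $p$. Its balls, cut by the boundary, have exactly the polynomial moments of flat half-balls, at every boundary point and every small radius. The estimator therefore behaves as it would on a flat boundary. For local linear regression in the plane, the uniform rate improves from $(\log n/n)^{1/4}$ to $(\log n/n)^{1/3}$.

Theorem 3 gives the converse, without assuming rectifiability. Together these results show that the best bias exponent has a gap: either some metric attains $p+1$, or no metric attains any exponent above one. The Koch snowflake falls in the second case, and so do some spirals of finite length.

Theorem 4 shows that the metric must be tailored to the boundary. Every norm fails at a convex corner, and any metric fixed in advance fails at almost every placement of that corner. Theorem 5 shows that our smoothness condition on the density is sharp for every metric.

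CTY close with the conjecture that geometric information about the boundary can reduce the bias. Theorem 2 confirms this with no change to the estimator or the estimand. Theorem 6 shows that, in general, the information must be used before locations are reduced to Euclidean distances.

Several other works are related. Sawada, Ishihara, Kurisu and Matsuda (2024) show that univariate bandwidth selectors are suboptimal for a distance running variable. Okuno and Shimodaira (2020) and Cao, Okuno, Nakagawa and Shimodaira (2021) obtain optimal rates by extrapolating in Euclidean distance at interior points, and the last step in our proof of Theorem 2 is a one-sided version of their radial expansion. Boundary kernels (Müller and Stadtmüller, 1999) and local polynomials on irregular domains (Bertin and Klutchnikoff, 2026) restore moment conditions through weights that depend on the full location. Here the weights depend on a single scalar, which must obey the triangle inequality.

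Our converse ends with a known geometric principle: a boundary with a continuous transversal direction field is Lipschitz (Rockafellar, 1979; Hofmann, Mitrea and Taylor, 2007). The new step is to extract such a field from a bound on the bias.

### 1.2 Notation

The Euclidean norm is $|\cdot|$. We write $\mathbf r_p(\lambda)=(1,\lambda,\dots,\lambda^p)^\top$ and $\mathbf e_0=(1,0,\dots,0)^\top$. For $s>0$, $C^s$ is the Hölder class of functions with $\lceil s\rceil-1$ bounded derivatives, the last being Hölder continuous with exponent $s-\lceil s\rceil+1$. Hausdorff measure of dimension $d-1$ is $\mathfrak H$. Positive constants $c$ and $C$ may change between occurrences, and $a\lesssim b$ means $a\le Cb$. Statements about $h$ are for $h\downarrow0$.

### 1.3 Organization

Section 2 gives the setup, and Section 3 introduces the adapted metric. Section 4 studies the bias, Section 5 turns to estimation and inference, and Section 6 makes the minimax comparison. Section 7 concludes. All proofs are in the appendix.

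## 2 Setup and Assumptions

Fix $d\ge2$ and $p\ge1$.

**Assumption 1 (Data Generating Process).** The vectors $(Y_i(0),Y_i(1),X_i)$ are i.i.d. The score has a continuous density $f$, bounded away from zero on its support $\mathcal X$, which is a cube. The functions $\mu_t(u)=\mathbb E[Y_i(t)\mid X_i=u]$ are continuous.

**Assumption 2 (Kernel and Boundary).**

1. $K:[0,\infty)\to[0,\infty)$ is Lipschitz on $[0,1]$, vanishes on $(1,\infty)$, and is not identically zero.
2. $\mathcal A_1\subset\mathbb R^d$ is closed and $\mathcal A_0=\mathbb R^d\setminus\mathcal A_1$. The boundary $\mathcal B=\partial\mathcal A_1$ is nonempty and lies in the interior of $\mathcal X$.

Both assumptions are maintained throughout. The boundary is *Lipschitz* if, near each of its points and after a rotation, $\mathcal A_1$ is the epigraph of a Lipschitz function. A metric $\mathsf d$ on $\mathbb R^d$ is *admissible* if, for some $\Lambda$,
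$$\Lambda^{-1}|u-u'|\le\mathsf d(u,u')\le\Lambda|u-u'|.$$
This is the requirement in Assumption 2(ii) of CTY.

For $x\in\mathcal B$ and $t\in\{0,1\}$, regress the observed outcome $Y_i$ on $\mathbf r_p(\mathsf d(X_i,x)/h)$ over the units in $\mathcal A_t$, with weights $K(\mathsf d(X_i,x)/h)$. The estimator $\widehat\vartheta(x)$ is the treated intercept minus the control intercept. With $\mathsf d=\mathsf d(u,x)$ inside the integrals, put
$$\Psi_{t,x}=h^{-d}\int_{\mathcal A_t}\mathbf r_p(\mathsf d/h)\,\mathbf r_p(\mathsf d/h)^\top K(\mathsf d/h)f(u)\,du,$$
$$\mathfrak B_t(x)=\mathbf e_0^\top\Psi_{t,x}^{-1}\,h^{-d}\int_{\mathcal A_t}\mathbf r_p(\mathsf d/h)K(\mathsf d/h)\{\mu_t(u)-\mu_t(x)\}f(u)\,du. \tag{1}$$
The approximation bias is $\mathfrak B=\mathfrak B_1-\mathfrak B_0$. The *Gram condition*, which is Assumption 2(iv) of CTY, is
$$\liminf_{h\downarrow0}\ \inf_{x\in\mathcal B}\lambda_{\min}(\Psi_{t,x})>0,\qquad t=0,1.$$

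The *geometric bias* $b(x,h)\in\mathbb R^d$ is the right side of (1) with $t=1$, constant $f$, and the vector $u-x$ in place of $\mu_1(u)-\mu_1(x)$. Thus $\mathfrak B(x)=v^\top b(x,h)$ when the score is uniform, $\mu_0=0$ and $\mu_1(u)=v^\top u$.

## 3 Adapted Metrics and Interpretation

Write $z=(w,y)\in\mathbb R^{d-1}\times\mathbb R$, $H_1=\{y>0\}$ and $H_0=\{y<0\}$. Fix an even integer $k>p$, and let $\|z\|=(|w|^k+|y|^k)^{1/k}$.

**Theorem 1 (Adapted Metric).** *Suppose $\mathcal B$ is Lipschitz. There are an admissible metric $\mathsf d$, a radius $r_1>0$, and smooth charts $\Theta_x$ with $\Theta_x(0)=x$, such that*
$$\int_{\Theta_x^{-1}(\mathcal A_t\cap\{\mathsf d(\cdot,x)\le r\})}P(\zeta)\,d\zeta=\int_{H_t\cap\{\|z\|\le r\}}P(z)\,dz \tag{2}$$
*for all $x\in\mathcal B$, $t\in\{0,1\}$, $r\le r_1$, and polynomials $P$ of degree at most $p$. The charts have a common domain, and the derivatives of each order of $\Theta_x$ and $\Theta_x^{-1}$ are bounded uniformly in $x$.*

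We call such a metric *adapted to order $p$*. It is also adapted to every lower order. The charts are smooth, so they do not flatten the kinks. The identity (2) comes from the shape of the balls.

**Example 1 (Right Angle).** For an L-shaped boundary and $p=1$, there is a solution in closed form. Rotate the axes so that $\mathcal A_1=\{u_2\ge|u_1|\}$. For $x=(a,|a|)$, put
$$w=u_1-a,\qquad y=u_2-|u_1|,\qquad \xi=\min(|a|/r,1).$$
Let $\varsigma=1$ on the treated side and $\varsigma=-1$ on the control side. On side $\varsigma$, take the ball of radius $r$ about $x$ to be
$$|w|\le r,\qquad |y|\le24r+\alpha\,(r/2-|w|),$$
where $\alpha$ is the positive root of
$$\alpha^2-2\varsigma(1-\xi)^2(1+2\xi)\alpha+288\varsigma(1-\xi)^2=576. \tag{3}$$
These are the balls of an admissible metric (Section A.9). Under a uniform score, the mean of $X_i-x$ given signed distance $r$ is $(0,39r/2)$, however close $x$ is to the kink. The geometric bias is therefore exactly zero.

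## 4 Approximation Bias

An adapted metric restores the bias order of a flat boundary.

**Theorem 2 (Approximation Bias: Adapted Metric).** *Suppose $\mathcal B$ is Lipschitz and $\mathsf d$ is adapted to order $p$. Then the Gram condition holds for every kernel. If $1<s\le p+1$, $\mu_0,\mu_1\in C^s$ and $f\in C^{s-1}$, then*
$$\sup_{x\in\mathcal B}|\mathfrak B(x)|\lesssim h^s.$$
*The constant depends on $(\mu_0,\mu_1,f)$ only through their Hölder norms and the lower bound on $f$.*

Conversely, a slight improvement over order $h$, for linear regression functions alone, forces the boundary to be Lipschitz.

**Theorem 3 (Approximation Bias: Necessity).** *Let $K(\lambda)=(1-\lambda)^\kappa$ on $[0,1]$ for an integer $\kappa\ge0$. Let $\mathsf d$ be admissible and satisfy the Gram condition. Suppose that, for some $h_0>0$,*
$$\sup_{x\in\mathcal B}|b(x,h)|\le h\,\varpi(h)\quad(h\le h_0),\qquad\int_0^{h_0}\frac{\varpi(h)}h\,dh<\infty.$$
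*Then $\mathcal B$ is Lipschitz.*

The cases $\kappa=0$ and $\kappa=1$ are the uniform and triangular kernels. Theorems 1–3 immediately give the following.

**Corollary 1 (Characterization).** *The following are equivalent.*

1. *$\mathcal B$ is Lipschitz.*
2. *For each $p\ge1$ there is an admissible metric under which, for every kernel, the Gram condition holds and $\sup_{\mathcal B}|\mathfrak B|\lesssim h^{p+1}$ whenever $\mu_0,\mu_1\in C^{p+1}$ and $f\in C^p$.*
3. *For some $p\ge1$ and the uniform or triangular kernel, there is an admissible metric under which the Gram condition holds and $\sup_{\mathcal B}|b(\cdot,h)|\lesssim h/\log^2(1/h)$.*

**Example 2 (Slow Spiral).** The square on the logarithm cannot be dropped. Suppose that near the origin of the complex plane $\mathcal B$ is the double spiral $\pm re^{i\log\log(1/r)}$. This curve has finite length and is not Lipschitz, yet Euclidean distance gives $\sup_{\mathcal B}|b|\lesssim h/\log(1/h)$ (Section A.9).

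One might hope that rescaling the scores, or using a norm with corners of its own, would suffice. It does not.

**Theorem 4 (Approximation Bias: Preassigned Metrics).** *Let $\mathsf d$ be admissible. For almost every $o\in\mathbb R^d$, and for every $o$ if $\mathsf d$ comes from a norm, the following holds. Let $W$ be a closed convex cone with nonempty interior that is neither a half-space nor $\mathbb R^d$. If $\mathcal A_1$ agrees with $o+W$ near $o$, then for every $p\ge1$ and every kernel,*
$$\liminf_{h\downarrow0}\ h^{-1}\sup_{x\in\mathcal B}|b(x,h)|>0.$$

For Euclidean distance and a quadrant, this is the example behind Theorem 2 of CTY. Our proof follows their idea of differentiating the bias in the evaluation point.

Theorem 2 asks for more than continuity of $f$. So does the proof of the smooth-boundary result in CTY, and no metric avoids the requirement.

**Theorem 5 (Approximation Bias: Density Smoothness).** *Let $\mathsf d$ be admissible and satisfy the Gram condition, and let $x\in\mathcal B$ and $s>1$. Consider the designs with $\mu_0=0$, $\mu_1(u)=v^\top u$ for a unit vector $v$, and $f\propto1+\phi$ with $\|\phi\|_{C^{s-1}}\le1/2$. Taking the supremum over these designs,*
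$$\liminf_{h\downarrow0}\ h^{-s}\sup|\mathfrak B(x)|>0.$$

## 5 Estimation and Inference

### 5.1 Convergence Rates and Uncertainty Quantification

Because the adapted metric is admissible, the stochastic theory of CTY applies to it.

**Corollary 2 (Rates and Inference).** *Let $\mathcal B$ be Lipschitz, let $\mathsf d$ be adapted to order $p$, and let $K(1)=0$. Put $s=p+1$. Suppose that $f\in C^p$, that each $\mu_t$ is $s$ times continuously differentiable near $\mathcal X$, and that the conditional variances are continuous and positive on $\mathcal X$. Suppose also that $\mathbb E[|Y_i(t)|^{2+\gamma}\mid X_i]$ is bounded for some $\gamma\ge2$.*

1. *If $\gamma>d/s$ and $h\asymp(\log n/n)^{1/(2s+d)}$, then*
$$\sup_{x\in\mathcal B}|\widehat\vartheta(x)-\tau(x)|=O_{\mathbb P}\big((\log n/n)^{s/(2s+d)}\big).$$
2. *If $n^{\gamma/(2+\gamma)}h^d/(\log n)^9\to\infty$ and $nh^{2s+d}\log n\to0$, then the pointwise intervals and uniform bands of CTY (Section 5.2) have asymptotically exact coverage.*

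The rate in part 1 is the usual optimal uniform rate for regression on the full $d$-dimensional score (Stone, 1982).

### 5.2 Discussion and Implementation

In the plane, part 2 with $p=2$ allows $h\asymp n^{-1/6}$, the MSE-optimal order for local linear regression. Robust bias correction (Calonico, Cattaneo and Titiunik, 2014), implemented by raising the degree by one at the same bandwidth, is thus valid along the whole boundary.

For a given evaluation point and radius, each half of an adapted ball is found from $\binom{p+d}{d}$ equations that do not involve the data. Whoever holds the locations can compute the distances, and the analyst then uses univariate software.

The balls are elongated across the boundary, which may cost a substantial constant. We make no claim about finite-sample performance. An analyst who has the locations can simply use location-based methods.

## 6 Minimax Comparison with Euclidean Distance

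The preceding results concern one estimator. The next shows that the adapted distance can carry information that no estimator can recover from Euclidean distance.

Let $\mathcal P_s$ be the class of designs in which $X_i$ is uniform on $[-2,2]^2$, the potential outcomes are binary, $\mu_0=1/2$, and $\|\mu_1-1/2\|_{C^s}\le1/4$.

**Theorem 6 (Minimax Separation).** *There is a fixed Lipschitz boundary through the origin such that the following hold for every $s>1$.*

1. *Let $T_n$ range over all functions of the outcomes and the signed Euclidean distances to the origin. Then*
$$\limsup_{n\to\infty}\ \inf_{T_n}\ \sup_{\mathbb P\in\mathcal P_s}\mathbb P\Big[|T_n-\tau(0)|\ge\frac{n^{-1/4}}{\log n}\Big]>0.$$
2. *With $p\ge s-1$, a metric adapted to order $p$, and $h=n^{-1/(2s+2)}$, we have $\widehat\vartheta(0)-\tau(0)=O_{\mathbb P}(n^{-s/(2s+2)})$ uniformly over $\mathcal P_s$.*

Part 1 borrows from Theorem 6 of CTY the device of matching conditional means outside a small disc. Their two hypotheses have different supports and densities, one of which varies with $n$. Here the boundary is fixed and known, and the density is uniform.

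## 7 Conclusion

The first-order bias at a kink depends on the metric as well as on the boundary. For the uniform and triangular kernels, an admissible metric can restore the usual bias order exactly when the boundary is Lipschitz. We do not know whether Theorem 3 holds for every kernel. It also concerns the local polynomial estimator only, and does not rule out other uses of a non-Euclidean distance on rougher boundaries.

## Appendix: Proofs

### A.1 Preliminary Lemmas

The first lemma is a standard flow construction; compare Ball and Zarnescu (2017).

**Lemma 1 (Collar).** *If $\mathcal B$ is Lipschitz, there are a compact smooth hypersurface $M$, a smooth embedding $\Phi:M\times[-T,T]\to\mathbb R^d$, and a Lipschitz function $g:M\to[-T/2,T/2]$ such that $\mathcal B=\{\Phi(m,g(m)):m\in M\}$, and $\Phi(m,\ell)\in\mathcal A_1$ if and only if $\ell\ge g(m)$.*

*Proof.* Let $\delta$ be the signed Euclidean distance to $\mathcal B$, positive inside $\mathcal A_1$. Cover $\mathcal B$ by finitely many small balls $N_j$, each well inside a chart in which $\mathcal A_1$ is a Lipschitz epigraph in a unit direction $v_j$.

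For some $c\in(0,1]$, translation by any vector within $c\ell$ of $\ell v_j$ locally maps $\mathcal A_1$ into itself, and the opposite translation does the same for $\mathcal A_0$. Translating balls that lie on one side of $\mathcal B$ gives $\delta(u+\ell v_j)\ge\delta(u)+c\ell$ for $u\in N_j$ and small $\ell\ge0$.

Combine the $v_j$ by a partition of unity into a smooth field $V$ with $|V|\le1$. For some $T>0$, all fine mollifications $\tilde\delta$ of $\delta$ satisfy $V^\top\nabla\tilde\delta\ge c$ on $\{|\delta|<8T\}$. So $\tilde\delta$, and in the limit $\delta$, increase there at rate at least $c$ along the flow of $V$.

Fix $\tilde\delta$ with $|\tilde\delta-\delta|\le cT/2$. Let $M=\{\tilde\delta=0\}$ and let $\Phi$ be the flow. Monotonicity of $\tilde\delta$ makes $\Phi$ an embedding whose image contains $\mathcal B$. Monotonicity of $\delta$ gives a unique zero $g(m)$ of $\delta(\Phi(m,\cdot))$, with $|g|\le T/2$ and $c|g(m)-g(m')|\le C|m-m'|$. ∎

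Let $\Sigma_t=H_t\cap\{\|z\|=1\}$, and let $\sigma$ be the polar measure, so that $dz=\lambda^{d-1}d\lambda\,\sigma(d\theta)$ for $z=\lambda\theta$. Fix a smooth function $\chi$ from the unit sphere to $[0,1]$ that depends only on $|w|$, equals one near $w=0$, and vanishes where $|w|>|y|/4$. Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of degree at most $p$, with the supremum norm on $\{\|z\|\le1\}$. For small $Q\in\Pi$ put
$$W_t(Q)=\{\lambda\theta:\ \theta\in\Sigma_t,\ 0<\lambda\le1+\chi(\theta)Q(\theta)\}.$$

**Lemma 2 (Moment Matching).** *On a ball about zero in the space of continuous functions on $\{|w|\le2\}$, with the supremum norm, there is a Lipschitz map $G\mapsto Q_t[G]\in\Pi$ with $Q_t[0]=0$ and*
$$\int_{W_t(Q_t[G])}P(w,y+G(w))\,dw\,dy=\int_{W_t(0)}P(z)\,dz\qquad(P\in\Pi).$$
*This map commutes with orthogonal transformations of $w$.*

*Proof.* Regard $F(Q,G)[P]=\int_{W_t(Q)}P(w,y+G(w))\,dw\,dy$ as an element of $\Pi^*$. In polar coordinates, $Q$ enters only through the upper limit of an integral with a continuous integrand, while $G$ enters polynomially. Hence $F$ is continuously differentiable near $(0,0)$. Its derivative in $Q$ at that point is the bilinear form $\int_{\Sigma_t}\chi PQ\,d\sigma$.

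This form is positive definite. Indeed, suppose $P\in\Pi$ vanishes on $\Sigma_t$ near $w=0$. For each unit vector $w_0$, the polynomial $P(\lambda w_0,y)$ vanishes on an arc of the curve $\lambda^k+y^k=1$, which is irreducible of degree $k>p$. By Bézout's theorem it vanishes identically, so $P=0$.

The implicit function theorem in Banach spaces now gives the map. Local uniqueness of the solution gives the last assertion. ∎

The next lemma is the familiar embedding by distance functions; see Katětov (1988).

**Lemma 3 (Extension).** *Let $\rho:\mathbb R^d\times\mathcal B\to[0,\infty)$ be uniformly Lipschitz in its first argument, symmetric on $\mathcal B\times\mathcal B$, and zero on the diagonal. Suppose that*
$$|\rho(u,x)-\rho(u,x')|\le\rho(x,x')\le\rho(u,x)+\rho(u,x'). \tag{4}$$
*Then for each $c>0$ there is an admissible metric with $\mathsf d(u,x)=\max\{\rho(u,x),c|u-x|\}$ for $x\in\mathcal B$.*

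*Proof.* Take $\mathsf d(u,u')=\max\{\sup_{x'\in\mathcal B}|\rho(u,x')-\rho(u',x')|,\ c|u-u'|\}$, which is an admissible metric. When $u'=x\in\mathcal B$, the supremum is at most $\rho(u,x)$ by (4), with equality at $x'=x$. ∎

### A.2 Proof of Theorem 1

We stretch distances along the boundary by a factor $1/\varepsilon$, so that it becomes nearly flat. We then correct the balls only in directions where the triangle inequality has room to spare. In Steps 1–3, $C$ does not depend on $\varepsilon\in(0,1]$.

**Step 1: Coordinates.** Take $M,\Phi,g,T$ from Lemma 1. Let $d_M$ be geodesic distance on $M$, truncated at one. Choose $r_0$ so that $4r_0$ is less than $1$, $T/2$ and the injectivity radius of $M$.

For $u=\Phi(m,\ell)$, put $\pi(u)=m$ and $y(u)=\ell-g(m)$. On $U=\{|y|<T/2\}$,
$$d_\varepsilon(u,u')=\big\{\varepsilon^{-k}d_M(\pi(u),\pi(u'))^k+|y(u)-y(u')|^k\big\}^{1/k}$$
is a metric equivalent to the Euclidean one.

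Let $x=\Phi(m,g(m))$. Let $\omega$ be an orthonormal frame at $m$, and $E_\omega$ the exponential map in that frame. Define
$$\Theta_\omega(w,\ell)=\Phi(E_\omega(\varepsilon w),g(m)+\ell),\qquad G_\omega(w)=g(E_\omega(\varepsilon w))-g(m).$$
A point $u$ with $d_\varepsilon(u,x)<3r_0$ has coordinates $z_\omega(u)=(w,y)=(\varepsilon^{-1}E_\omega^{-1}(\pi(u)),y(u))$. They satisfy
$$u=\Theta_\omega(w,y+G_\omega(w)),\qquad d_\varepsilon(u,x)=\|z_\omega(u)\|. \tag{5}$$

For $r\le r_0$ and $|w|\le2$, put $G_{\omega,r}(w)=G_\omega(rw)/r$. When $d_M(m,m')<r_0$, let $\omega'$ be the parallel transport of $\omega$ to $m'$ along the shortest geodesic. Since $g$ is Lipschitz and $E_\omega$ is smooth in $\omega$,
$$\|G_{\omega,r}\|_\infty\le C\varepsilon,\qquad r\,\|G_{\omega,r}-G_{\omega',r'}\|_\infty\le C\varepsilon|r-r'|+Cd_M(m,m'). \tag{6}$$

**Step 2: The corrected radius.** Let $\chi_0$ be a smooth cutoff equal to one on $[0,r_0/2]$ and zero on $[r_0,\infty)$. For small $\varepsilon$, $r\le r_0$ and $\theta\in\Sigma_t$, put
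$$n_\omega(r,\theta)=r\,\chi_0(r)\,\chi(\theta)\,Q_t[G_{\omega,r}](\theta).$$
Set $n_\omega=0$ elsewhere. By Lemma 2 and (6), $|n_\omega|\le C\varepsilon r$ and
$$|n_\omega(r,\theta)-n_{\omega'}(r',\theta')|\le C\varepsilon\big(|r-r'|+r\|\theta-\theta'\|\big)+Cd_M(m,m'). \tag{7}$$
For small $\varepsilon$, the map $r\mapsto r+n_\omega(r,\theta)$ is therefore an increasing bijection of $(0,\infty)$.

For $z=\lambda\theta$, solve $r+n_\omega(r,\theta)=\lambda$ and define $\beta_\omega(z)=r-\lambda$, with $\beta_\omega(0)=0$. This function vanishes if $|w|>|y|/4$ or $\|z\|\ge r_0$. Moreover,
$$|\beta_\omega(z)|\le C\varepsilon|y|,\qquad|\beta_\omega(z)-\beta_{\omega'}(z')|\le C\varepsilon\|z-z'\|+Cd_M(m,m'). \tag{8}$$
For the second bound, apply (7) to $\beta_\omega(z)=-n_\omega(r,\theta)$. Use $r\|\theta-\theta'\|\le4\|z-z'\|$ and $|r-r'|\le\|z-z'\|+|\beta_\omega(z)-\beta_{\omega'}(z')|$, and absorb the last term into the left side.

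Put $\beta(u,x)=\beta_\omega(z_\omega(u))$ if $d_\varepsilon(u,x)<3r_0$, and zero otherwise. By the last assertion of Lemma 2, this does not depend on the frame. Define
$$\rho(u,x)=d_\varepsilon(u,x)+\beta(u,x),\qquad u\in U,\ x\in\mathcal B.$$
Then $\rho\ge d_\varepsilon/2$, the functions $\rho(\cdot,x)$ are uniformly Lipschitz, and $\rho=d_\varepsilon$ on $\mathcal B\times\mathcal B$.

**Step 3: The inequalities (4).** Fix $u\in U$ and $x,x'\in\mathcal B$, with $m=\pi(x)$ and $m'=\pi(x')$. Put $y=|y(u)|$ and
$$a=\frac{d_M(\pi(u),m)}{\varepsilon},\qquad a'=\frac{d_M(\pi(u),m')}{\varepsilon},\qquad\Delta=\frac{d_M(m,m')}{\varepsilon}=\rho(x,x').$$
If $\beta(u,x)\ne0$, then $a\le y/4\le(1-C\varepsilon)y\le\rho(u,x)$. If $\beta(u,x)=0$, then $a\le\rho(u,x)$ trivially. The same holds for $a'$, so $\Delta\le a+a'$ gives the second inequality in (4).

The first inequality is clear if $\beta(u,x)=\beta(u,x')=0$. By symmetry, suppose $\beta(u,x)\neq0$. Then $a\le y/4$ and $0<y\le d_\varepsilon(u,x)<r_0$. The increasing function $\lambda\mapsto(\lambda^k+y^k)^{1/k}$ has slope at most $1$ everywhere, and at most $1/2$ on $[0,y/2]$. Since $|a-a'|\le\Delta$,
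$$|d_\varepsilon(u,x)-d_\varepsilon(u,x')|\le\Delta-\tfrac12\min(\Delta,y/4). \tag{9}$$
On the other hand,
$$|\beta(u,x)-\beta(u,x')|\le C\varepsilon\min(\Delta,y). \tag{10}$$
For $\Delta\ge y$, this follows from the first bound in (8). For $\Delta<y$, both coordinate systems are defined at $u$, and $\|z_\omega(u)-z_{\omega'}(u)\|\le Cd_M(m,m')/\varepsilon=C\Delta$. The second bound in (8) then gives (10).

Now fix $\varepsilon$ small enough that the right sides of (9) and (10) sum to at most $\Delta$. This proves (4) on $U$.

**Step 4: The metric and its moments.** Replace $\rho$ by $\min(\rho,r_0)$, and set it equal to $r_0$ for $u\notin U$. This preserves (4). It also preserves the Lipschitz property, because $\{|y|\le r_0\}$ is a compact subset of $U$. Lemma 3 with small $c$ gives an admissible metric whose balls of radius $r\le r_1:=r_0/2$ about $x$ are the sets $\{\rho(\cdot,x)\le r\}$.

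In the coordinates $z_\omega$, the part of such a ball in $\mathcal A_t$ is $rW_t(Q_t[G_{\omega,r}])$, up to a null set. Take $\Theta_x=\Theta_\omega$ for any frame $\omega$. The shear in (5) preserves volume, so the left side of (2) equals
$$r^d\int_{W_t(Q_t[G_{\omega,r}])}P\big(rw,\,r(y+G_{\omega,r}(w))\big)\,dw\,dy.$$
By Lemma 2 this is $r^d\int_{W_t(0)}P(rz)\,dz$, which is the right side of (2). The bounds on the charts follow from compactness of $M$. ∎

### A.3 Proof of Theorem 2

Fix $x$ and $t$, and write $\mathsf d=\mathsf d(\Theta_x(\zeta),x)$. Since (2) holds for every $r\le r_1$, each bounded measurable $\varphi$ supported in $[0,r_1]$ and each $P\in\Pi$ satisfy
$$\int_{\Theta_x^{-1}(\mathcal A_t)}\varphi(\mathsf d)P(\zeta)\,d\zeta=\int_0^\infty\varphi(\lambda)\bar P(\lambda)\lambda^{d-1}d\lambda,\qquad\bar P(\lambda)=\int_{\Sigma_t}P(\lambda\theta)\,\sigma(d\theta). \tag{11}$$
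Put $\tilde f=(f\circ\Theta_x)|\det D\Theta_x|$ and $\tilde\mu=\mu_t\circ\Theta_x-\mu_t(x)$. Taking $P=1$ in (11) gives
$$\Psi_{t,x}\succeq(\inf\tilde f)\,\sigma(\Sigma_t)\int_0^1\mathbf r_p(\lambda)\mathbf r_p(\lambda)^\top K(\lambda)\lambda^{d-1}d\lambda,$$
which proves the Gram condition.

Let $j=\lceil s\rceil-1\le p$. Because $\tilde\mu(0)=0$, Taylor's theorem gives polynomials $P_1$ and $P_0$, of degrees at most $j$ and $j-1$, with
$$\tilde\mu\tilde f=P_1+O(|\zeta|^s),\qquad\tilde f=P_0+O(|\zeta|^{s-1}),\qquad P_1(0)=0,\qquad P_0(0)\ge c.$$
Let $q$ be the Taylor polynomial of degree $j$ of the rational function $\bar P_1/\bar P_0$ at zero. Then $q(0)=0$ and $\bar P_1-q\bar P_0=O(\lambda^{j+1})$.

The fit reproduces $q(\mathsf d)$ with zero intercept, so $\tilde\mu$ may be replaced by $\tilde\mu-q(\mathsf d)$ in (1). On the support of the kernel,
$$\{\tilde\mu-q(\mathsf d)\}\tilde f=P_1-q(\mathsf d)P_0+O(h^s).$$
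Applying (11) to the two terms gives
$$|\mathfrak B_t(x)|\lesssim h^s+h^{-d}\int_0^h|\bar P_1-q\bar P_0|\,\lambda^{d-1}d\lambda\lesssim h^s.$$
All constants are uniform in $x$. ∎

### A.4 Proof of Theorem 3

Shrink $h_0$ so that the Gram matrices are uniformly positive definite for $h\le h_0$. Fix $x$, write $\mathsf d=\mathsf d(u,x)$ and $Z=u-x$, and put
$$I_a[\varphi]=\int_{\mathcal A_1\cap\{\mathsf d\le h\}}(h-\mathsf d)^a\varphi\,du,\qquad|S|_h=\sup_{[0,h]}|S|.$$
Constants do not depend on $x$ or $h$.

**Step 1: An auxiliary fit through the origin.** Every polynomial $S$ of degree at most $p$ with $S(0)=0$ satisfies
$$|S|_h\le Ch^{-d-\kappa-1}\max_{0\le i<p}\big|I_{\kappa+1}[(\mathsf d/h)^iS(\mathsf d)]\big|. \tag{12}$$
To see this, write $S(r)=(r/h)R(r/h)$. The coefficients of $R$ are $O(|S|_h)$. The Gram condition at bandwidth $h/2$ gives
$$I_{\kappa+1}[R(\mathsf d/h)S(\mathsf d)]\ge I_{\kappa+1}[S(\mathsf d)^2]\ge ch^{d+\kappa+1}|S|_h^2,$$
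and (12) follows.

Hence there is a unique $\mathbb R^d$-valued polynomial $S_h(r)=\sum_{j=1}^pc_j(x,h)r^j$ with
$$I_{\kappa+1}[\mathsf d^i\{Z-S_h(\mathsf d)\}]=0,\qquad0\le i<p, \tag{13}$$
and $|S_h|_h\le Ch$. The entries of this linear system are continuous in $x$ and locally Lipschitz in $h$, because $\kappa+1\ge1$. The same is therefore true of the $c_j$.

**Step 2: The bias controls the drift of this fit.** Let $P_h$ be the population local polynomial fit of $Z$ on $\mathsf d$. Thus $P_h(0)=b(x,h)$ and
$$I_\kappa[R(\mathsf d)\{Z-P_h(\mathsf d)\}]=0\qquad(\deg R\le p). \tag{14}$$
Taking $R(r)=(h-r)r^i$ shows that $P_h$ also satisfies the equations (13). Apply (12) coordinatewise to $P_h-b-S_h$. This gives $|P_h-S_h|_h\le C|b|$.

Now differentiate (13) in $h$ and use (14). For almost every $h$,
$$I_{\kappa+1}[\mathsf d^i\,\partial_hS_h]=(\kappa+1)I_\kappa[\mathsf d^i(Z-S_h)]=(\kappa+1)I_\kappa[\mathsf d^i(P_h-S_h)].$$
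By (12), $|\partial_hS_h|_h\le C|b|/h$. Hence
$$|\partial_hc_j(x,h)|\le C\varpi(h)h^{-j}.$$
For $j=1$ the right side is integrable. So $c_1(\cdot,h)$ converges uniformly to a continuous field $V:\mathcal B\to\mathbb R^d$. For $j\ge2$, dominated convergence gives
$$h^{j-1}|c_j(x,h)|\le C(h/h_0)^{j-1}+C\int_h^{h_0}(h/\ell)^{j-1}\frac{\varpi(\ell)}\ell\,d\ell\longrightarrow0.$$
The equation $i=0$ in (13) therefore reads
$$h^{-d-\kappa-2}I_{\kappa+1}[Z]=a_hV(x)+o(1),\qquad0\le a_h=h^{-d-\kappa-2}I_{\kappa+1}[\mathsf d]\le C. \tag{15}$$

**Step 3: The field points inward.** Suppose $x$ is a nearest point of $\mathcal A_1$ to some $u_0\in\mathcal A_0$, and put $\nu=(x-u_0)/|x-u_0|$. Every $u\in\mathcal A_1$ then satisfies
$$\nu^\top(u-x)\ge-\frac{|u-x|^2}{2|x-u_0|}.$$
In the variable $z=(u-x)/h$, the left side of (15) is $\int z\,\psi_h(z)\,dz$ with $0\le\psi_h\le1$. The weight $\psi_h$ is supported in $\{|z|\le\Lambda,\ \nu^\top z\ge-o(1)\}$. By the Gram condition at $h/2$, its mass is at least some $2c>0$.

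Choose $\eta>0$ so that the slab $\{|z|\le\Lambda,\ |\nu^\top z|\le\eta\}$ has volume at most $c$. Then $\int\nu^\top z\,\psi_h\,dz\ge c\eta-o(1)$. By (15),
$$\nu^\top V(x)\ge c_*>0, \tag{16}$$
where $c_*$ does not depend on $x$ or $u_0$.

**Step 4: The boundary is a graph.** We use the flow-invariance argument of Bony (1969). Fix $x_0\in\mathcal B$. Points $x$ as in Step 3 come arbitrarily close to $x_0$, so $|V(x_0)|\ge c_*$. Take an open ball $N$ about $x_0$ such that $|V-V(x_0)|<c_*/2$ on $\mathcal B$ within the ball of twice the radius. Let $\mathcal C$ be the open cone generated by $\{v:|v-V(x_0)|<c_*/2\}$.

Let $v\in\mathcal C$ and $u_0\in N\cap\mathcal A_0$, with $x$ and $\nu$ as in Step 3. By (16), $\nu^\top v>0$. As $\ell\downarrow0$,
$$\operatorname{dist}(u_0+\ell v,\mathcal A_1)\le|u_0+\ell v-x|=\operatorname{dist}(u_0,\mathcal A_1)-\ell\,\nu^\top v+o(\ell).$$
Inside $N$, the distance to $\mathcal A_1$ thus decreases in direction $v$ wherever it is positive. It follows that $(u+\mathcal C)\cap N\subset\operatorname{int}\mathcal A_1$ for all $u\in\mathcal A_1\cap N$. Consequently, $(x-\mathcal C)\cap N\subset\mathcal A_0$ for all $x\in\mathcal B\cap N$.

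Every line parallel to $V(x_0)$ that passes close enough to $x_0$ therefore crosses $\mathcal B$ in $N$. No two points of $\mathcal B\cap N$ differ by a vector of $\mathcal C$. So near $x_0$ the boundary is a Lipschitz graph, with $\mathcal A_1$ above it. ∎

### A.5 Proof of Theorem 4

Kirchheim (1994, Theorem 2), applied to the identity map into $(\mathbb R^d,\mathsf d)$, gives for almost every $o$ a seminorm $N$ such that
$$\frac{\mathsf d(u,u')-N(u-u')}{|u-o|+|u'-o|}\longrightarrow0\qquad\text{as }u,u'\to o.$$
Admissibility makes $N$ a norm. If $\mathsf d$ comes from a norm, this holds at every $o$.

For $\xi\in\partial W$, dominated convergence gives $b(o+h\xi,h)/h\to\beta(\xi)$. Here $\beta(\xi)$ is the intercept in the regression of $z$ on $\mathbf r_p(N(z))$ over $W-\xi$, with weight $K(N(z))$. It suffices to find $\xi\in\partial W$ with $\beta(\xi)\ne0$.

Define $\bar z$ by $\int_{W\cap\{N\le1\}}(z-\bar zN(z))\,dz=0$. It lies in the interior of $W$. Put $F(z)=\mathbf r_p(N)K(N)(z-\bar zN)^\top$. Since $p\ge1$,
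$$\beta(\xi)^\top=\mathbf e_0^\top\Psi(\xi)^{-1}\int_{W-\xi}F\,dz,$$
where the Gram matrix $\Psi(\xi)$ is continuous in $\xi$ and positive definite. Homogeneity gives $\int_WF\,dz=0$.

Let $\nu$ be the inner unit normal of $W$. The function $F$ is bounded, compactly supported, and continuous at $\mathfrak H$-almost every point of $\partial W$. Hence
$$\int_{W-\ell\xi}F\,dz=\int_0^\ell\!\int_{\partial W}F(z-\ell'\xi)\,\nu^\top\xi\,d\mathfrak H\,d\ell'=\ell\int_{\partial W}F\,\nu^\top\xi\,d\mathfrak H+o(\ell).$$
Define the matrix
$$J=\int_{\partial W\cap\{N\le1\}}(z-\bar zN(z))\,\nu^\top d\mathfrak H,$$
and let $\mathbf k=d\int_0^1\mathbf r_p(\lambda)K(\lambda)\lambda^{d-1}d\lambda$ and $A=\operatorname{vol}(W\cap\{N\le1\})$. By homogeneity,
$$\int_{\partial W}F\,\nu^\top\xi\,d\mathfrak H=\mathbf k\,(J\xi)^\top,\qquad\Psi(0)\mathbf e_0=A\mathbf k.$$
Therefore $\beta(\ell\xi)=\ell J\xi/A+o(\ell)$.

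On $\partial W$ we have $\nu^\top z=0$ and $\nu^\top\bar z>0$. Thus $\operatorname{tr}J<0$, and in particular $J\neq0$. Since $W$ is neither a half-space nor $\mathbb R^d$, its boundary spans $\mathbb R^d$. So $J\xi\ne0$ for some $\xi\in\partial W$. ∎

### A.6 Proof of Theorem 5

It suffices to show that every sequence $h\to0$ has a subsequence along which the lower limit is positive. Put
$$\rho_h(z)=\mathsf d(x+hz,x)/h,\qquad\psi_h(z)=K(\rho_h(z))\,\mathbf 1(x+hz\in\mathcal A_1).$$
Let $\Psi_h$ and $P_h$ be the Gram matrix and the fitted polynomial in the regression of $z$ on $\mathbf r_p(\rho_h)$ with weight $\psi_h$. Along a subsequence, $\rho_h\to\rho$ locally uniformly, $\psi_h\to\psi$ weak-$*$ in $L^\infty$, $P_h\to P$, and $\Psi_h\to\Psi$ with $\Psi$ invertible.

The function $L=\mathbf e_0^\top\Psi^{-1}\mathbf r_p(\rho)\psi$ has integral one. The residual $z-P(\rho(z))$ can vanish only on the curve $P(\mathbb R)$, which is a null set. So there are a unit vector $v$ and a smooth compactly supported $\varphi$ with
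$$A=\int L\,v^\top\{z-P(\rho)\}\,\varphi\,dz\ne0.$$

For a small fixed $\eta>0$, the perturbation $\phi(u)=\eta h^{s-1}\varphi((u-x)/h)$ is allowed. By the normal equations, it changes the bias from its value under the uniform density by $\eta h^s(A+o(1))$. One of the two designs therefore has $|\mathfrak B(x)|\ge\eta|A|h^s/3$ for all small $h$ in the subsequence. ∎

### A.7 Proof of Corollary 2

We check the assumptions in the supplement of CTY. The boundary is compact and rectifiable, with positive finite measure. The metric is admissible, the even extension of $K$ is Lipschitz, and the Gram condition holds by Theorem 2. By Step 4 of Section A.2, small spheres on either side are, up to $\mathfrak H$-null sets, bi-Lipschitz images of $\Sigma_t$. They therefore have positive finite measure.

Under these assumptions, the convergence-rate theorem of CTY (their Theorem 4 when $d=2$) bounds the uniform error in probability by a multiple of
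$$\sqrt{\frac{\log(1/h)}{nh^d}}+\frac{\log(1/h)}{n^{(1+\gamma)/(2+\gamma)}h^d}+\sup_{\mathcal B}|\mathfrak B|.$$
For the bandwidth in part 1, $\gamma>d/s$ makes the middle term negligible, and Theorem 2 bounds the last term.

Their supplementary theorems "Confidence Intervals" and "Confidence Bands: Suprema Approximation" give exact asymptotic coverage when $h\to0$ at most polynomially fast, $n^{\gamma/(2+\gamma)}h^d/(\log n)^9\to\infty$, and $nh^d\log n\,\sup_{\mathcal B}\mathfrak B^2\to0$. These conditions follow from those in part 2 and Theorem 2. ∎

### A.8 Proof of Theorem 6

**The boundary.** Let $a_0=1$ and $a_j=\exp(-\exp(1/a_{j-1}))$. Let $g$ be the odd continuous function that, for each $j\ge1$, equals $a_j$ on $[a_j,a_{j-1}/2]$ and is affine on $[a_j/2,a_j]$, and that is constant beyond $1/2$. It is 2-Lipschitz. Take
$$\mathcal A_1=\{|u_1|\le1,\ g(u_1)\le u_2\le1\}.$$

Fix $j$, and put $a=a_j$ and $\ell=a_{j-1}/2$. For $\sqrt2a\le r\le\ell$, the circle of radius $r$ meets $\mathcal B$ only at $\pm(\sqrt{r^2-a^2},a)$. Its treated part is the semicircle that starts at angle $\arcsin(a/r)$. The mean of $u_1$ on this semicircle is $-2a/\pi$, whatever the value of $r$.

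**Part 1.** Let $\varphi$ be smooth, equal to one near zero, and zero on $[1,\infty)$. Compare $\mu_1=1/2$ with
$$\mu_1(u)=\tfrac12+\eta\,\ell^{s-1}\varphi(|u|/\ell)\,(u_1+2a/\pi).$$
For a small $\eta$ independent of $j$, both designs lie in $\mathcal P_s$. The signed distance has the same law in both.

The conditional means of $Y_i$ given the signed distance agree except on $[0,\sqrt2a]$. That event has probability $O(a^2)$, and on it the means differ by $O(\ell^{s-1}a)$. The outcomes are binary, so the Kullback–Leibler divergence per observation is $O(\ell^{2s-2}a^4)$.

For $n_j=\lceil\ell^{2-2s}a^{-4}\rceil$ observations the divergence is at most a constant $C$. Every test between the two designs then errs with probability at least $e^{-C}/4$ under one of them (Tsybakov, 2009, Theorem 2.2(iii)). The two values of $\tau(0)$ differ by
$$2\eta\ell^{s-1}a/\pi\asymp\ell^{(s-1)/2}n_j^{-1/4}.$$
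Since $\log n_j\ge4\exp(1/(2\ell))$, this exceeds $2n_j^{-1/4}/\log n_j$ for large $j$.

**Part 2.** On side $t$, the sample intercept minus the population intercept is $\mathbf e_0^\top\widehat\Psi_t^{-1}O_t$. Here $\widehat\Psi_t$ is the sample Gram matrix, and $O_t$ is the sample mean of $h^{-2}\mathbf r_pK$ times the population residual on that side. The entries of $O_t$ and of $\widehat\Psi_t-\Psi_{t,0}$ have mean zero and variance $O(1/(nh^2))$, uniformly over $\mathcal P_s$. Chebyshev's inequality and Theorem 2 give an error of order $(nh^2)^{-1/2}+h^s$. ∎

### A.9 Verification of the Examples

**Example 1.** Put $H=24r+\alpha(r/2-|w|)$ and $q=(1-\xi)^2(1+2\xi)$. Each half-ball has area $48r^2$, and its first moment in $w$ is zero. The even part of $|a+w|-|a|$ is $(|w|-|a|)_+$. So the first moment in $u_2-|a|$ is
$$\int_{-r}^r\Big\{\frac{\varsigma H^2}2+H\,(|w|-|a|)_+\Big\}dw=2\varsigma r^3\Big\{288+\frac{\alpha^2-2\varsigma q\alpha+288\varsigma(1-\xi)^2}{24}\Big\}.$$
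By (3) this equals $624\varsigma r^3$. Differentiating the moment and the area in $r$ gives the stated conditional mean.

Next, $\alpha=\varsigma q+\{q^2+576-288\varsigma(1-\xi)^2\}^{1/2}$, with $0\le q\le1$ and $|q'|\le3/2$, where primes denote derivatives in $\xi$. This gives the following bounds.

- For $\varsigma=1$: $16\le\alpha\le26$ and $(1+\xi)|\alpha'|\le21$.
- For $\varsigma=-1$: $16\le\alpha\le30$ and $(1+\xi)|\alpha'|\le16$.

In both cases $\alpha+(1+\xi)|\alpha'|\le48$. Thus, at fixed $u$ with $|w|\le r$,
$$|\partial_aH|\le\alpha+|\alpha'|/2\le24+\alpha/2-\xi|\alpha'|/2\le\partial_rH.$$
The balls are therefore nested, and the ball of radius $r$ about $x$ lies in the ball of radius $r+|a-a'|$ about $x'=(a',|a'|)$.

Let $\rho(u,x)$ be the least radius at which the ball about $x$ contains $u$. It is uniformly Lipschitz in $u$ and comparable to $|u-x|$, and $\rho(x',x)=|a-a'|$. The inclusion just proved gives the first inequality in (4), and $\rho\ge|w|$ gives the second. Lemma 3, which does not use compactness of $\mathcal B$, supplies the metric.

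**Example 2.** Take a smooth convex body that agrees with the upper half-plane near zero. Let $\mathcal A_1$ be its image under $u\mapsto ue^{i\varphi(|u|)}$, where $\varphi$ is smooth on $(0,\infty)$ and equals $\log\log(1/r)$ for small $r$. Since $r\varphi'(r)$ is bounded near zero, $\mathcal B$ has finite length. Every ray from the origin meets $\mathcal B$ arbitrarily close to the origin, so $\mathcal B$ is not Lipschitz.

We claim that, within the disc of radius $h$ about any $x\in\mathcal B$, the set $\mathcal A_1$ differs from a half-disc by an area $O(h^2/\log(1/h))$. If $|x|\le2h$, this holds because on $\{|u|\le3h\}$ the twist is within $O(h/\log(1/h))$ of the rotation by $\varphi(3h)$. If $|x|>2h$, it holds because the boundary in the disc is a single arc of curvature $O(1/(h\log(1/h)))$.

A half-disc has a nonsingular Gram matrix and zero geometric bias. The Gram condition and the bound $|b|\lesssim h/\log(1/h)$ follow. ∎
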